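# A SHARP BOUND FOR THE ASYMPTOTIC MEAN EFFICIENCY OF A SELECTION OF ORTHOGONAL REGRESSION VARIABLES

Claude

*Autonomous unpublished manuscript*

## Summary

Shibata [15] proved that, under a summability condition on the family of models, no selection has asymptotically smaller risk than the best fixed model. We find the bound that replaces his when the errors are normal, the regressors are orthogonal, and all subsets of the first $K=o(n)$ variables are allowed. For every fixed nonzero parameter and every selection, the asymptotic mean efficiency is at most

$$\kappa=\Big(\min_{0<p<2}\mathrm E|Z|^p\Big)^{-1}=1.258\ldots,\qquad Z\sim N(0,1).$$

An explicit selection, which uses neither the parameter nor the error variance, attains $\kappa$ at a certain power sequence of coefficients. Under Shibata's assumptions it is asymptotically never worse than FPE over the nested models. When the coefficients are a power sequence multiplied by nonzero i.i.d. factors of finite variance, it is almost surely asymptotically optimal among all selections, and it improves on nested FPE unless the factors are centred normal. For power sequences we also find the greatest efficiency possible in a family of given exponential size that contains the best model.

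*Key words:* Selection of variables, mean efficiency, all subsets, compound decision.

## 1. Introduction

Shibata [14], [15] compared procedures for selecting regression variables with the best nonrandom choice. Let $L_n(j)=\|X\hat\beta(j)-X\beta\|^2$ be the loss of the least squares fit of a model $j$, let $R_n(j)=\mathrm EL_n(j)$, and let $j^*$ minimize $R_n(j)$ in a family $J_n$. The mean efficiency of a selection $\tilde j$ and its asymptotic version are

$$\mathrm{eff}(\tilde j)=\frac{R_n(j^*)}{\mathrm EL_n(\tilde j)},\qquad \mathrm{a.eff}(\tilde j)=\liminf_{n\to\infty}\mathrm{eff}(\tilde j).$$

Suppose that the errors are normal and that

$$\sum_{j\in J_n}\delta^{R_n(j)}\to0\qquad\text{for every }0<\delta<1. \tag{1.1}$$

Theorem 2.1 of [15] then gives $\limsup\mathrm{eff}(\tilde j)\le1$ for every selection. Theorem 2.2 of [15] shows that FPE attains this bound if the largest model has $o(n)$ variables. Related results are given by Li [11] and by Tibshirani and Rosset [16].

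For the family of all subsets, (1.1) generally fails. Work on that family has concentrated on how much must be lost relative to $R_n(j^*)$. In the worst case the loss is a logarithmic factor (Donoho and Johnstone [8], Foster and George [10]; see also Birgé and Massart [3]). It is also known that averaging can improve on the best model (Peng and Yang [12], Cui and Yang [7]), but an average is not a selection. Our question is how much a selection, followed by ordinary least squares, can gain.

We observe

$$Y=\sum_{i=1}^n\beta_ix_i+e,\qquad e\sim N(0,\sigma^2I_n),$$

where $x_1,\dots,x_n$ are orthogonal vectors of squared length $n$. The vectors may change with $n$, while $\beta\in l_2$ and $\sigma>0$ are fixed. Throughout, $K=K_n\to\infty$ and $K=o(n)$. Except in Section 5, $J_n$ consists of all subsets of $\{1,\dots,K\}$. Selections may be randomized. Put

$$\theta_i=\frac{\sqrt n\,\beta_i}{\sigma},\qquad y_i=\frac{x_i'Y}{\sigma\sqrt n}=\theta_i+z_i,\qquad b=\sum_{K<i\le n}\theta_i^2.$$

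The $z_i$ are independent copies of $Z$, and

$$\frac{L_n(j)}{\sigma^2}=b+\sum_{i\in j}z_i^2+\sum_{i\le K,\ i\notin j}\theta_i^2,\qquad \frac{R_n(j^*)}{\sigma^2}=b+\sum_{i\le K}\min(\theta_i^2,1). \tag{1.2}$$

Let $R_n^\circ$ be the least risk among the nested models $\{1,\dots,k\}$, $0\le k\le K$. For these models (1.1) is equivalent to $R_n^\circ\to\infty$, and nested FPE then has risk $(1+o(1))R_n^\circ$.

Section 2 proves that $\mathrm{a.eff}\le\kappa$. Section 3 constructs a selection $\hat j$. Section 4 shows that $\hat j$ attains $\kappa$, and proves counterparts of both of Shibata's theorems for random coefficients. Section 5 relates the possible gain to the number of models.

The construction of $\hat j$ rests on the compound decision idea of Robbins [13]. The closest earlier work is that of Zhang [17], who applies empirical Bayes shrinkage in blocks; see also Brown and Greenshtein [5]. Discarding weak blocks first follows Cavalier and Tsybakov [6]. Here each coefficient must be either kept at its least squares value or deleted, which leads to different optimal rules and bounds.

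In the proofs we take $\sigma=1$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

## 2. A bound for every parameter

For a single $n$, the supremum of $\mathrm{eff}$ over parameters and selections is $1/\mathrm E\min(1,Z^2)\approx1.94$. This follows from (1.2) and the inequality

$$\mathrm E\min(\theta^2,Z^2)\ge\min(\theta^2,1)\,\mathrm E\min(1,Z^2),$$

which is an equality at $|\theta|=1$. A fixed $\beta$, however, cannot be so favourable at every sample size.

**THEOREM 2.1.** *For every $\beta\ne0$ and every selection $\tilde j$, even one that uses $\beta$ and $\sigma$,*

$$\mathrm{a.eff}(\tilde j)\le\kappa .$$

The proof compares a function with its multiplicative convolution, as in the theory of convolution inequalities of Drasin and Shea [9].

**PROOF.** Take $N$ so large that $(\beta_1,\dots,\beta_N)\neq0$. For $x>0$ put

$$R(x)=\sum_{i\le N}\min(x\beta_i^2,1),\qquad \Lambda(x)=\sum_{i\le N}\mathrm E\min(x\beta_i^2,Z^2)=\mathrm E\{Z^2R(x/Z^2)\}.$$

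Suppose that $K_n\le N\le n$. By (1.2),

$$\mathrm E\min_jL_n(j)=b+\sum_{i\le K}\mathrm E\min(\theta_i^2,Z^2)\ge\Lambda(n).$$

Since $\min(\theta^2,1)\ge\mathrm E\min(\theta^2,Z^2)$, we also have $R_n(j^*)-\mathrm E\min_jL_n(j)\le R(n)-\Lambda(n)$. Hence

$$\mathrm{eff}(\tilde j)\le R(n)/\Lambda(n). \tag{2.1}$$

The strictly convex function $p\mapsto\mathrm E|Z|^p$ equals one at $0$ and at $2$. Let $p_*=0.866\ldots$ be its minimizer. Write $\tilde{\mathrm E}$ for expectation under the law with density $\kappa|Z|^{p_*}$ relative to the normal law, and put $V=-\log Z^2$. Differentiation at $p_*$ gives $\tilde{\mathrm E}V=0$, and clearly $\tilde{\mathrm E}V^2<\infty$.

The function $R(x)$ is nondecreasing and $R(x)/x$ is nonincreasing. Therefore

$$\ell(u)=\log R(e^u)-(1-p_*/2)u$$

is 1-Lipschitz. Jensen's inequality gives

$$\log\frac{\kappa\Lambda(e^u)}{R(e^u)}=\log\tilde{\mathrm E}\,e^{\ell(u+V)-\ell(u)}\ge\tilde{\mathrm E}\{\ell(u+V)-\ell(u)\}. \tag{2.2}$$

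Let $u_0=\log N$ and $u_1=u_0+T$, with $T>0$. For every real $v$,

$$\int_{u_0}^{u_1}\{\ell(u+v)-\ell(u)\}\,du=\int_0^v\{\ell(u_1+s)-\ell(u_0+s)\}\,ds\ge v\{\ell(u_1)-\ell(u_0)\}-v^2 .$$

Integrating (2.2) and using $\tilde{\mathrm E}V=0$, we find $x\in[N,Ne^T]$ such that

$$R(x)/\Lambda(x)\le\kappa\exp(\tilde{\mathrm E}V^2/T).$$

Put $n=\lfloor x\rfloor$. Then $R(n)\le R(x)$ and $\Lambda(n)\ge(n/x)\Lambda(x)$. For fixed $T$ and large $N$ we have $K_n\le N$, because $K_n=o(n)$. By (2.1), for this $n\ge N$,

$$\mathrm{eff}(\tilde j)\le(1+1/N)\,\kappa\exp(\tilde{\mathrm E}V^2/T).$$

Let $N\to\infty$ and then $T\to\infty$. ∎

## 3. A selection based on histograms of the $t$ statistics

Suppose that a variable is deleted when its $y_i$ falls in a Borel set $D$. Its contribution to the risk is $r(D,\theta_i)$, where

$$r(D,\theta)=\mathrm E\{\theta^2I_{(\theta+Z\in D)}+Z^2I_{(\theta+Z\notin D)}\}.$$

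This function is continuous in $\theta$ and is at most $1+\theta^2$. Let $\phi$ be the standard normal density. For a distribution $H$ with finite second moment, put

$$f(y)=\int\phi(y-\theta)\,dH(\theta),\qquad g(y)=y^2f(y)+2yf'(y).$$

If $y=\theta+z$, then $\theta^2-z^2=y^2-2yz$. It follows that $\int r(D,\theta)\,dH=1+\int_Dg$, and so

$$\rho(H):=\min_D\int r(D,\theta)\,dH=1+\int\min(g,0)\le\min\Big(\int\theta^2dH,\ 1\Big). \tag{3.1}$$

The minimum is attained at $D=\{g<0\}$. Our selection estimates this set from neighbouring variables.

Let $\tilde\sigma^2$ be the residual mean square of the model $\{1,\dots,K\}$, and put $s=\tilde\sigma/\sigma$. The observable quantities $v_i=y_i/s$ are the usual $t$ statistics. Divide $\{1,\dots,K\}$ into consecutive blocks of sizes $1,2,3,\dots$, adding any remainder to the last block. The block sizes are distinct, and

$$\text{a block preceded by }k\text{ indices has size at most }2+\sqrt{8k}. \tag{3.2}$$

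For a block $B$ of size $m$, put

$$A=1+\log\min(m,n/K),\qquad w=m^{-1/5}.$$

*Step 1.* If $m^{-1}\sum_{i\in B}v_i^2\le1+1/A$, delete the whole block.

*Step 2.* Otherwise, let $N_l$ be the number of $i\in B$ with $lw\le v_i<(l+1)w$. Delete the variables in the $l$th cell if $-\lceil A/w\rceil\le l<\lceil A/w\rceil$ and

$$\hat T_l:=l^2w^2N_l+2l(N_{l+1}-N_l)<0.$$

The selection $\hat j$ consists of the variables that remain.

Let $H_B$ be the empirical distribution of $\theta_B=(\theta_i)_{i\in B}$, and put $\rho_B=|B|\rho(H_B)$.

**THEOREM 3.1.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for $n\ge C_\varepsilon K$ and all $\beta$ and $\sigma$,*

$$\frac{\mathrm EL_n(\hat j)}{\sigma^2}\le(1+\varepsilon)\Big\{b+\sum_B\min\big(\|\theta_B\|^2,\ \rho_B+\varepsilon|B|\big)\Big\}+C_\varepsilon. \tag{3.3}$$

*In particular, $\limsup\mathrm EL_n(\hat j)/R_n^\circ\le1$ whenever $R_n^\circ\to\infty$.*

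We first treat Step 2 alone. Note that $s$ is independent of $y_1,\dots,y_K$.

**LEMMA 3.1.** *Let $L_B'$ be the loss on $B$ when Step 2 is applied regardless of Step 1. For $1/2\le s\le2$,*

$$\mathrm E\{(L_B'-\rho_B)_+\mid s\}\le Cm\,(A^{-2}+A^2|s^2-1|).$$

**PROOF.** Fix $s$, and let $f$ and $g$ correspond to $H_B$. On the $y$ scale the cells are $I_l=[a_l,a_l+ws)$, where $a_l=lws$. There are at most $4A/w$ cells eligible for deletion. Their union contains $(-A/2,A/2)$ and lies in $[-4A,4A]$. We have

$$L_B'=\sum_{i\in B}z_i^2+\sum_lT_lI_{(\hat T_l<0)},\qquad T_l=\sum_{i\in B}(y_i^2-2y_iz_i)I_{(y_i\in I_l)}.$$

Put $d_l=mws\,g(a_l)$. By considering the signs of $\hat T_l$ and $d_l$, we obtain

$$T_lI_{(\hat T_l<0)}\le\min(d_l,0)+|T_l-d_l|+|\hat T_l-d_l|. \tag{3.4}$$

The functions $|f|$, $|f'|$ and $|f''|$ are bounded by one, so $|g'|\le CA^2$ on the eligible cells. Thus

$$|\mathrm ET_l-d_l|+\Big|\min(d_l,0)-m\int_{I_l}\min(g,0)\Big|\le CmA^2w^2 .$$

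Moreover,

$$\mathrm EN_l=m\{wsf(a_l)+O(w^2)\},\qquad \mathrm E(N_{l+1}-N_l)=m\{w^2s^2f'(a_l)+O(w^3)\}.$$

These give $\mathrm E\hat T_l=mws\{s^{-2}a_l^2f(a_l)+2a_lf'(a_l)\}+O(mA^2w^2)$, whence

$$|\mathrm E\hat T_l-d_l|\le CA^2|s^2-1|\,\mathrm EN_l+CmA^2w^2 .$$

By independence, $\operatorname{var}T_l\le CA^4m$ and $\operatorname{var}N_l\le Cmw$. The latter implies $\operatorname{var}\hat T_l\le CA^4m/w$.

It remains to account for the region outside the eligible cells. If $z^2>\theta^2$ and $|\theta+z|\ge A/2$, then $|z|\ge A/4$. Hence

$$-\int_{|y|\ge A/2}\min(g,0)\le\mathrm E\{Z^2I_{(|Z|\ge A/4)}\}\le CA^{-2}.$$

Sum (3.4) over $l$, and use (3.1), $\sum_l\mathrm EN_l\le m$ and $\mathrm E|\sum_{i\in B}z_i^2-m|\le\sqrt{2m}$. The result is

$$\mathrm E(L_B'-\rho_B)_+\le C\{A^3(mw+m^{1/2}w^{-3/2})+mA^{-2}+mA^2|s^2-1|\}.$$

Finally, $mw=m^{1/2}w^{-3/2}=m^{4/5}$, and $A^3m^{-1/5}\le CA^{-2}$ because $A\le1+\log m$. ∎

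**PROOF OF THEOREM 3.1.** Assume $n\ge2K$, and put $\nu=n-K$ and $\bar A=1+\log(n/K)$. The variable $\nu s^2$ is noncentral $\chi^2_\nu$ with noncentrality $b$. Thus $U=s^2-1-b/\nu$ has mean zero and variance $(2\nu+4b)/\nu^2$, and

$$\mathrm E|s^2-1|\le C(b/n+n^{-1/2}). \tag{3.5}$$

*The event $s\notin[1/2,2]$.* Since $\theta_i^2\le2y_i^2+2z_i^2$, the two deletion rules always give

$$L_n(\hat j)-b\le2\sum_{i\le K}z_i^2+8K\bar A^2s^2.$$

On the present event $|s^2-1|\ge3/4$, which implies $1+s^2\le C(b/\nu+U^2)$. The event therefore contributes at most $C(1+b)K\bar A^2/n$ to $\mathrm EL_n(\hat j)-b$.

Now fix a block of size $m$. Put $\eta=\|\theta_B\|^2/m$ and $S=m^{-1}\sum_{i\in B}y_i^2$, and let $F$ be the event that the block survives Step 1.

*Blocks with $\eta\le1/(8A)$.* On $F$, either $s^2<1-1/(4A)$ or $S>1+1/(2A)$. The lower tail bound for $\chi^2_\nu$ and the normal concentration inequality for $\sqrt{mS}$ give $\Pr(F)\le2e^{-cm/A^2}$. The loss on $B$ is at most $m\eta+I_F\sum_{i\in B}z_i^2$. By the Cauchy–Schwarz inequality its expectation is at most

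$$m\eta+Cme^{-cm/A^2}.$$

The last terms have a bounded sum over all blocks, since the sizes are distinct and $A\le1+\log m$.

*Blocks with $\eta>1/(8A)$.* Condition on $s\in[1/2,2]$. As $\rho_B\le m\eta$, the loss on $B$ is at most

$$(L_B'-\rho_B)_++\min(m\eta,\ \rho_B+m\eta I_{F^c}).$$

Put $d=|s^2-1|+4/A$, so that $S\le1+d$ on $F^c$. The mean of $S$ is $1+\eta$ and its variance is $(2+4\eta)/m$. If $\eta>2d+m^{-1/2}$, Chebyshev's inequality gives

$$\eta\Pr(F^c\mid s)\le\frac{4(2+4\eta)}{m\eta}\le24m^{-1/2}.$$

In every case, therefore, $\eta\Pr(F^c\mid s)\le C(A^{-1}+|s^2-1|)$. Now use Lemma 3.1, (3.5) and $A^2n^{-1/2}\le CA^{-2}$. The expected loss on $B$, restricted to $s\in[1/2,2]$, is at most

$$\min(m\eta,\ \rho_B+Cm/A)+Cm/A^2+CmA^2b/n.$$

We may take $C\ge1$, so that the minimum is at least $m/(8A)$.

Adding the three contributions, we obtain

$$\mathrm EL_n(\hat j)\le b+\sum_B\Big(1+\frac CA\Big)\min\Big(\|\theta_B\|^2,\ \rho_B+\frac{Cm}A\Big)+C+\frac{C(1+b)K\bar A^2}{n}.$$

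If $n/K$ is large enough, the last term is at most $\varepsilon(1+b)$. Also $C/A\le\varepsilon$, except in blocks whose size is bounded in terms of $\varepsilon$. Since $\rho_B\le m$, those blocks contribute at most $C_\varepsilon$. This proves (3.3).

For the last assertion, let $k$ be the size of the best nested model. Use $\rho_B\le|B|$ for the blocks that meet $\{1,\dots,k\}$, and $\|\theta_B\|^2$ for the others. By (3.2), the expression in braces in (3.3) is at most $(1+\varepsilon)(R_n^\circ+2+\sqrt{8R_n^\circ})$. ∎

Inequality (3.3) is uniform in $\theta$. It therefore applies to any full-rank nested regression after Gram–Schmidt orthogonalization, provided that the selection is made among the orthogonalized variables.

## 4. Optimality of the selection

Write $\beta_i=\tau_i\xi_i$, where $\tau_1\ge\tau_2\ge\cdots>0$ is square summable. Let $G$ be a distribution with second moment one and no atom at zero, and let $\xi\sim G$ be independent of $Z$. Denote by $\rho_G(t)$ the value of (3.1) for the law of $t\xi$. Put

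$$t_i=\frac{\sqrt n\,\tau_i}\sigma,\qquad W_n=\sum_{i\le K}\min(t_i^2,1),\qquad Q_n=\sigma^2\Big\{b+\sum_{i\le K}\rho_G(t_i)\Big\}.$$

Then $W_n\to\infty$. Since

$$\rho_G(t)\ge\mathrm E\min(Z^2,t^2\xi^2)\ge\min(t^2,1)\,\mathrm E\min(Z^2,\xi^2),$$

we have $W_n=O(Q_n)$. The next two theorems show that $Q_n$ takes over the role that $R_n(j^*)$ has under (1.1). As before, $\mathrm EL_n$ is the risk for a given $\beta$.

**THEOREM 4.1.** *Suppose that the $\xi_i$ are independent with law $G$ and that $W_n/\log n\to\infty$. For any selection $\tilde j$, which may use $G$, $(\tau_i)$ and $\sigma$,*

$$\liminf_{n\to\infty}\frac{\mathrm EL_n(\tilde j)}{Q_n}\ge1\qquad\text{for almost every }\beta.$$

**PROOF.** Put $\chi_\lambda(x)=(1-e^{-\lambda x})/\lambda$ for $\lambda>0$, and $\chi_0(x)=x$. Define

$$\rho^\lambda(t)=\int\min\Big[\mathrm E\{\chi_\lambda((y-t\xi)^2)\phi(y-t\xi)\},\ \mathrm E\{\chi_\lambda(t^2\xi^2)\phi(y-t\xi)\}\Big]dy .$$

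Thus $\rho^0=\rho_G$. By Scheffé's lemma, both entries of the minimum are continuous in $t$ as elements of $L^1(dy)$. So every $\rho^\lambda$, $\lambda\ge0$, is continuous, and $\rho^\lambda\uparrow\rho_G$ as $\lambda\downarrow0$.

Given $\varepsilon>0$, choose $\eta\in(0,1)$ so that $\mathrm E\min(Z^2/\eta^2,\xi^2)$ and $\mathrm E\min(Z^2,\xi^2/\eta^2)$ both exceed $1-\varepsilon$. We have

$$\rho^\lambda(t)\ge\mathrm E\chi_\lambda\{\min(Z^2,t^2\xi^2)\},$$

and $\chi_\lambda(t^2x)\ge t^2\chi_\lambda(x)$ for $t\le1$. Hence, for all small $\lambda\ge0$,

$$\rho^\lambda(t)\ge(1-\varepsilon)\min(t^2,1),\qquad t\notin[\eta,1/\eta]. \tag{4.1}$$

On $[\eta,1/\eta]$ Dini's theorem applies. We can therefore fix $\lambda>0$ such that $\rho^\lambda(t)\ge\rho_G(t)-\varepsilon\min(t^2,1)$ for all $t>0$.

Consider the joint law of $\beta$ and the data. Given the data and any randomization, $\tilde j$ is fixed, the $\theta_i$ are independent, and the law of $\theta_i$ depends only on $y_i$. The conditional expectation of $\exp[-\lambda\{L_n(\tilde j)-b\}]$ is thus at most

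$$\prod_{i\le K}\Big(1-\lambda\min\big[\mathrm E\{\chi_\lambda(z_i^2)\mid y_i\},\ \mathrm E\{\chi_\lambda(\theta_i^2)\mid y_i\}\big]\Big).$$

The factors are independent, with means $1-\lambda\rho^\lambda(t_i)$. By Markov's inequality, the event

$$L_n(\tilde j)-b\le\sum_{i\le K}\rho_G(t_i)-2\varepsilon W_n$$

has joint probability at most $e^{-\lambda\varepsilon W_n}$. These bounds are summable in $n$, so the probability of the event given $\beta$ tends to zero for almost every $\beta$. For such $\beta$ we have $\mathrm EL_n(\tilde j)\ge Q_n-2\varepsilon W_n-o(W_n)$. Let $\varepsilon\to0$ along a sequence. ∎

For attainment, independence is not needed. It suffices that

$$\frac1k\sum_{i\le k}F(\xi_i)\to\mathrm EF(\xi)\quad\text{for every continuous }F\text{ with }F(x)=O(1+x^2). \tag{4.2}$$

This holds almost surely for independent $\xi_i$ with law $G$.

**THEOREM 4.2.** *Under (4.2),*

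$$\limsup_{n\to\infty}\frac{\mathrm EL_n(\hat j)}{Q_n}\le1,\qquad R_n^\circ\sim\sigma^2(b+W_n).$$

*If $G$ is symmetric, (4.2) is needed only for even $F$.*

**PROOF.** Put $\omega_i=\min(t_i^2,1)$. For each $\varepsilon>0$ there is an $M$ such that $|\sum_{i\le k}(\xi_i^2-1)|\le\varepsilon k+M$ for all $k$. As $\omega_i$ is nonincreasing, summation by parts gives $|\sum_{k<i\le K}\omega_i(\xi_i^2-1)|\le2\varepsilon W_n+2M$. Thus

$$\max_{0\le k\le K}\Big|\sum_{k<i\le K}\omega_i(\xi_i^2-1)\Big|=o(W_n). \tag{4.3}$$

The risk of $\{1,\dots,k\}$ is at least $b+\sum_{i\le k}\omega_i+\sum_{k<i\le K}\omega_i\xi_i^2$, with equality when $k=\#\{i\le K:t_i>1\}$. This proves the assertion about $R_n^\circ$.

Fix $\varepsilon$ and take $\eta$ as in (4.1). By continuity, dominated convergence and compactness, $[\eta,1/\eta]$ can be split into finitely many intervals $I$, each with a deletion set $D_I$, so that

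$$F_I(x)=\max_{t\in\bar I}r(D_I,tx)\quad\text{satisfies}\quad \mathrm EF_I(\xi)\le\rho_G(t)+\varepsilon\eta^2\quad(t\in I).$$

Each $F_I$ is continuous and $O(1+x^2)$. If $G$ is symmetric, the $D_I$ can be taken symmetric, and then the $F_I$ are even.

These intervals, together with $(1/\eta,\infty)$ and $(0,\eta)$, divide $\{1,\dots,K\}$ into boundedly many runs according to the value of $t_i$. At most $W_n/\eta^2$ indices have $t_i\ge\eta$.

Apply (3.3) with $\varepsilon\eta^2$ in place of $\varepsilon$. By (3.2), the blocks that meet more than one run contribute $O(\sqrt{W_n})$. The remaining blocks in each run form an interval of indices, and we bound their terms as follows.

* Where $t_i>1/\eta$, use $\rho_B\le|B|$ and (4.1).
* Where $t_i\in I$, use $\rho_B\le\sum_{i\in B}F_I(\xi_i)$. By (4.2), replacing each $F_I(\xi_i)$ by $\mathrm EF_I(\xi)$ changes the total by $o(W_n)$.
* Where $t_i<\eta$, use $\|\theta_B\|^2$, (4.3) and (4.1).

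The terms $\varepsilon\eta^2|B|$ in the first two cases add up to at most $\varepsilon W_n$. The sum over blocks in (3.3) is therefore at most $\sum_{i\le K}\rho_G(t_i)+3\varepsilon W_n+o(W_n)$. Let $\varepsilon\to0$. ∎

If $G$ is the point mass at one, then $\rho_G(t)=\mathrm E\min(t^2,Z^2)$. Thus, for every positive nonincreasing $\beta\in l_2$,

$$\mathrm EL_n(\hat j)\sim\mathrm E\min_{j\in J_n}L_n(j).$$

For such parameters $\hat j$ does asymptotically as well as a statistician who is told the realized loss of every subset.

We now specialize to power sequences:

$$\tau_i=\tau_1i^{-a},\quad a>\tfrac12,\qquad k_n=(n\tau_1^2/\sigma^2)^{1/(2a)},\qquad K/k_n\to\infty. \tag{4.4}$$

The choice $K=\lfloor n/\log n\rfloor$ serves for all $a$ and $\tau_1$. Put

$$q(G,a)=\frac{2a-1}{2a}\int_0^\infty\rho_G(x^{-a})\,dx,\qquad e(G,a)=\frac{\mathrm E|\xi|^{1/a}}{q(G,a)}.$$

**THEOREM 4.3.** *Assume (4.4).*

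(i) *If the $\xi_i$ are independent with law $G$, then for almost every $\beta$*

$$\mathrm{eff}(\hat j)\to e(G,a),\qquad \mathrm EL_n(\hat j)/R_n^\circ\to q(G,a).$$

*Any selection as in Theorem 4.1 has $\limsup\mathrm{eff}\le e(G,a)$ for almost every $\beta$.*

(ii) *We have $q(G,a)\le1$, with equality if and only if $G=N(0,1)$.*

(iii) *If $\beta_i=\pm\tau_1i^{-a}$, then $\mathrm{a.eff}(\hat j)>1$ for every choice of signs.*

(iv) *If $\beta_i=\tau_1i^{-a}$, then $\mathrm{eff}(\hat j)\to1/\mathrm E|Z|^{2-1/a}$. For $a=1/(2-p_*)\approx0.882$ the limit is $\kappa$, so Theorem 2.1 is sharp.*

**PROOF.** (i) Here $t_i=(i/k_n)^{-a}$. We use the identity

$$\int_0^\infty\min(ux^{-2a},v)\,dx=\frac{2a}{2a-1}\,u^{1/(2a)}v^{1-1/(2a)}. \tag{4.5}$$

For fixed $M\ge1$, (4.3) with $n$ in place of $K$ gives

$$\sum_{Mk_n<i\le n}\theta_i^2\le k_n\int_M^\infty x^{-2a}dx+o(k_n).$$

In particular $b=o(k_n)$. Riemann approximation then gives $W_n\sim2ak_n/(2a-1)$ and $Q_n\sim q(G,a)W_n$.

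To evaluate $R_n(j^*)$, divide the range $0<i/k_n\le M$ into short intervals. On each, use (4.2) and the monotonicity of $\min(x^{-2a}\xi_i^2,1)$ in $x$. Letting $M\to\infty$, we get from (4.5)

$$R_n(j^*)\sim k_n\int_0^\infty\mathrm E\min(x^{-2a}\xi^2,1)\,dx\sim W_n\,\mathrm E|\xi|^{1/a}.$$

Theorems 4.1 and 4.2 now give (i).

(ii) The inequality follows from $\rho_G(t)\le\min(t^2,1)$. By continuity, equality forces $\rho_G(1)=1$. For $H=G$ in (3.1) we have $\int g=\mathrm E\xi^2-1=0$, so $\rho_G(1)=1$ implies $g\equiv0$. Then $2f'=-yf$, and $f$ is the $N(0,2)$ density. Characteristic functions give $G=N(0,1)$.

Conversely, for $H=N(0,t^2)$ we have $g(y)=y^2f(y)(t^2-1)/(t^2+1)$. This has constant sign, so $\rho(H)=\min(t^2,1)$.

(iii) Let $G$ give mass $1/2$ to each of $\pm1$. Any sequence of signs satisfies (4.2) for even $F$, and $R_n(j^*)=b+W_n$. By Theorem 4.2 and (ii), $\mathrm{a.eff}(\hat j)\ge1/q(G,a)>1$.

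(iv) Apply (i) to the point mass at one, and use (4.5) with $u=1$ and $v=Z^2$. ∎

Table 1 gives some values. The last column shows that, for normal factors, no selection from all subsets is asymptotically mean efficient on a set of parameters of positive probability.

**Table 1.** The optimal efficiency $e(G,a)$. The column for random signs is obtained by numerical integration.

| $a$ | $\xi\equiv1$ | $\xi=\pm1$ | $\xi\sim N(0,1)$ |
|---|---|---|---|
| 1 | $\sqrt{\pi/2}\approx1.25$ | 1.06 | $\sqrt{2/\pi}\approx0.80$ |
| 2 | 1.16 | 1.05 | 0.82 |

The source of the gain is easily seen for random signs. There $g(y)=yf(y)\{2t\tanh(ty)-y\}$, so the optimal rule keeps a variable only when $|y|$ is *below* a threshold. Once its neighbours have revealed the size of a coefficient, an unusually large $t$ statistic indicates an unusually large error.

## 5. The number of models needed for a gain

Finally, we consider smaller families, which lie between those covered by (1.1) and the family of all subsets. Put $\Delta_x=Z^2-x^{-2a}$ for $0<x\le1$ and $\Delta_x=x^{-2a}-Z^2$ for $x>1$. Define

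$$\psi_\lambda(x)=\max_{0\le w\le1}\mathrm E\log(1-w+we^{\lambda\Delta_x}),\qquad \gamma(h)=\inf_{\lambda>0}\frac1\lambda\Big\{h+\int_0^\infty\psi_\lambda(x)\,dx\Big\}.$$

**THEOREM 5.1.** *Assume (4.4), and let $|\beta_i|=\tau_i$ and $h>0$. Let $J_n$ be a family of at most $e^{hk_n}$ subsets of $\{1,\dots,K\}$ that contains the best subset $j^*=\{i:i\le k_n\}$. Every selection from $J_n$ satisfies*

$$\limsup_{n\to\infty}\mathrm{eff}(\tilde j)\le\Big\{1-\frac{2a-1}{2a}\gamma(h)\Big\}^{-1}.$$

*There are families and selections, both depending on $\beta$ and $\sigma$, whose efficiency converges to this bound. As $h\to0$,*

$$\gamma(h)\sim\Big(\frac{9h^2}{16a}\Big)^{1/3}.$$

We use Shannon's source coding theorem (Berger [2]) with the dual formula for the distortion–rate function (Blahut [4]), in the following form. Let $U,U_1,U_2,\dots$ be i.i.d., let $\mathcal A$ be finite, and let $d(U,\alpha)$ be integrable for each $\alpha\in\mathcal A$. For every $r>0$ there are sets $\mathcal C_N\subset\mathcal A^N$ with $|\mathcal C_N|\le e^{Nr}$ such that

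$$\frac1N\mathrm E\max_{\alpha\in\mathcal C_N}\sum_{l\le N}d(U_l,\alpha_l)\to\inf_{\lambda>0}\frac1\lambda\Big\{r+\max_\pi\mathrm E\log\sum_{\alpha\in\mathcal A}\pi(\alpha)e^{\lambda d(U,\alpha)}\Big\}, \tag{5.1}$$

where $\pi$ ranges over the distributions on $\mathcal A$.

**PROOF.** Write $k=k_n$, and let $D_i$ be $\Delta_{i/k}$ with $z_i$ in place of $Z$. Then

$$L_n(j^*)-L_n(j)=\sum_{i\in j\triangle j^*}D_i,\qquad R_n(j^*)\sim\frac{2a}{2a-1}k.$$

We have $0\le\psi_\lambda(x)/\lambda\le\mathrm E(\Delta_x)_+\le\min(1,x^{-2a})$. Adding a constant $u$ to $\Delta_x$ changes $\psi_\lambda(x)/\lambda$ by at most $|u|$.

*The bound.* Let $w_i$ attain $\psi_\lambda(i/k)$, and put $P_i=1-w_i+w_ie^{\lambda D_i}$. One-sided differentiation towards $w=0$ and towards $w=1$ gives

$$\mathrm E(1/P_i)\le1,\qquad \mathrm E(e^{\lambda D_i}/P_i)\le1.$$

These are the optimality conditions for logarithmic investment (Bell and Cover [1]). By independence, for each $j$,

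$$\mathrm E\exp\Big[\lambda\{L_n(j^*)-L_n(j)\}-\sum_{i\le K}\log P_i\Big]\le1.$$

Summing over $J_n$ and applying Jensen's inequality, we obtain

$$\lambda\{R_n(j^*)-\mathrm EL_n(\tilde j)\}\le hk+\sum_{i\le K}\psi_\lambda(i/k).$$

Divide by $\lambda k$, let $n\to\infty$, and take the infimum over $\lambda$.

*Attainment.* Fix $0<h'<h$ and an integer $M\ge2$. Divide $(1/M,M]$ into $M^2-1$ intervals of length $1/M$, open on the left. Each contains at least $N=\lfloor k/M\rfloor$ points $i/k$. On each interval replace $\Delta_x$ by its infimum over that interval, and let $\underline\psi_\lambda$ be the resulting version of $\psi_\lambda$. Set $\underline\psi_\lambda=0$ outside $(1/M,M]$.

Form $N$ disjoint groups of indices, each containing one index from every interval. Let $U_l$ be the vector of the $z_i$ in group $l$. A letter $\alpha\in\{0,1\}^{M^2-1}$ specifies which indices of a group belong to $j\triangle j^*$. Let $d(U_l,\alpha)$ be the sum of the corresponding lowered $D_i$.

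Apply (5.1) with $r=Mh'$, and bound its right side from below by using product distributions $\pi$. The code, together with $j^*$, gives a family of at most $e^{hk}$ models for large $n$. Selecting its member of least loss yields

$$\liminf_{n\to\infty}\frac{R_n(j^*)-\mathrm EL_n(\tilde j)}k\ge\inf_{\lambda>0}\frac1\lambda\Big\{h'+\int\underline\psi_\lambda\Big\}.$$

By the two properties of $\psi_\lambda/\lambda$ noted above and dominated convergence, $\sup_\lambda\lambda^{-1}\int(\psi_\lambda-\underline\psi_\lambda)\to0$ as $M\to\infty$. Also $\gamma$ is concave, and hence continuous on $(0,\infty)$. A diagonal choice with $M\to\infty$ and $h'\uparrow h$ proves attainment.

*Small $h$.* Put $u=x^{-2a}-1$ and let $\lambda\le1/4$. If $|u|\ge2\lambda$, the moment generating function of $Z^2$ gives $\mathrm Ee^{\lambda\Delta_x}\le1$, so $\psi_\lambda(x)=0$ by Jensen's inequality.

If $|u|<2\lambda$, use the expansion

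$$\log(1-w+we^v)=wv+w(1-w)v^2/2+O(|v|^3),$$

which is uniform in $w$. Since $\mathrm E\Delta_x=-|u|$ and $\mathrm E\Delta_x^2=2+u^2$,

$$\psi_\lambda(x)=\max_{0\le w\le1}\{-\lambda|u|w+\lambda^2w(1-w)\}+O(\lambda^3)=\tfrac14(\lambda-|u|)_+^2+O(\lambda^3).$$

As $|dx/du|\to1/(2a)$ at $u=0$, it follows that $\int\psi_\lambda\sim\lambda^3/(12a)$ as $\lambda\to0$.

The function $\lambda^{-1}\int\psi_\lambda$ is positive and, by the power mean inequality, nondecreasing. So only small $\lambda$ matter as $h\to0$, and

$$\gamma(h)\sim\min_{\lambda>0}\Big(\frac h\lambda+\frac{\lambda^2}{12a}\Big)=\Big(\frac{9h^2}{16a}\Big)^{1/3}.\qquad∎$$

For these parameters, the number of models needed to improve on the best one by a small fraction $\varepsilon$ has a logarithm of exact order $\varepsilon^{3/2}k_n$.

The theorem also shows why (1.1) must be assumed for every $\delta$. Given $\delta_0<1$, the sum in (1.1) is at most $e^{hk_n}\delta_0^{R_n(j^*)}$ for all $\delta\le\delta_0$, and this tends to zero if $h$ is small. Yet the efficiency in the families constructed above converges to a limit greater than one.
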